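# Exact Error Asymptotics of the Best Codes for Positive Binary-Input Channels with at Least Three Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider binary-input discrete memoryless channels with positive transition probabilities and at least three distinct likelihood ratios, at fixed rates strictly between the critical rate and capacity. We prove that random coding attains the smallest average error probability up to a factor $1+o(1)$. This holds at every such rate if the channel is symmetric, and at almost every such rate in general. We prove the corresponding statement for constant composition codes and, under a nonlattice condition, compute their optimal constant. The binary symmetric channel, which has only two likelihood ratios, is not covered.

## I. INTRODUCTION

At a fixed rate below capacity, the error probability of the best block code decays exponentially with the block length. This paper concerns the constant in front of that decay. We ask whether a carefully designed code can outperform a randomly chosen one by even a constant factor. We first recall what is known.

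Above the critical rate, the random coding and sphere-packing bounds have the same exponent [2]–[4]. Elias [2] and Dobrushin [5] found the polynomial pre-factor for certain symmetric channels. Altuğ and Wagner [6]–[8] and Nakiboğlu [9] extended this analysis to general symmetric channels and to constant composition codes. For nonsingular channels the pre-factor has order $n^{-(1+\rho)/2}$, where $-\rho$ is the slope of the exponent. Exact constants are known for random ensembles [10], [11], but the available converses do not match them. A similar constant gap appears in refinements of the normal approximation [12]–[15].

Our starting point is the study of moderate deviations by Altuğ and Wagner [1]. They observed that the constant $K(R)$ in the refined sphere-packing bound governs the passage from fixed rates to rates that approach capacity. They suggested that it grows like $1/(\mathrm C-R)$, and they asked how it depends on $R$ [1, Remark 2.2].

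For sums of independent random variables, the analogous constant was found by Bahadur and Ranga Rao [16]. In coding there is a further difficulty. The sphere-packing argument allows the likelihood balls around the codewords to tile the output space, whereas random balls of the same total volume cover only a fraction $1-1/e$ of it. Closing the gap requires showing that good codes cover no better than random ones. The factor $1-1/e$ also appears in one-shot coding [17], and the corresponding covering question for spherical caps is studied in [18].

We close this gap for positive binary-input channels with at least three likelihood ratios. Examples are the errors-and-erasures channel and the binary-input Gaussian channel quantized to three or more intervals. For nonlattice channels of this kind we also find the optimal constant for constant composition codes, and it does grow like $1/(\mathrm C-R)$. We know of no earlier determination of the optimal constant for a channel in this class. The results concern average error probability at fixed rates.

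The proof treats the codewords that are plausible for a given output as particles, which move when a few output letters are changed. We show that in a good code they move independently. The passage from independent motion to Poisson statistics follows an idea from particle systems [19], [20]. Independence is the main step. Its proof combines the cavity method [21], a Chebyshev system [22], and a differential inequality in the style of Gross [23].

Section II contains the definitions and Theorems 2.1 and 2.2. Section III proves them, with three lemmas deferred to the appendices.

**Notation:** Vectors are in boldface and logarithms are natural. We write $f\lesssim g$ for $f=O(g)$, $f\asymp g$ if also $g\lesssim f$, and $f\sim g$ if $f/g\to1$. A term $o_P(1)$ tends to zero in probability. Information measures are written as in [24], and $\mathrm C$ is the capacity.

## II. DEFINITIONS, STATEMENT OF THE MAIN RESULTS AND AUXILIARY RESULTS

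### A. Definitions

Let $W$ be a channel from $\{0,1\}$ to a finite set $\mathcal Y$. We call $W$ *admissible* if its entries are positive and $W(b|1)/W(b|0)$ takes at least three values. It is *symmetric* if an involution of $\mathcal Y$ exchanges its rows. It is *nonlattice* if the differences between its log-likelihood ratios generate a dense subgroup of $\mathbb R$.

Under maximum likelihood decoding, the code $\mathcal C=(\mathbf x_1,\dots,\mathbf x_M)$ has average error probability

$$\bar e(\mathcal C)=\frac1M\sum_{\mathbf y}\int_0^\infty\big(|\{j:W^n(\mathbf y|\mathbf x_j)>u\}|-1\big)^+du. \tag{1}$$

Let $\bar e^*(n,M)$ be its minimum over all codes, and $\bar e^*(n,M,P_n)$ its minimum over codes of constant composition $P_n$. Let $\bar e_{\rm r}(\mu,M)$ be its mean when the codewords are drawn independently from a law $\mu$ on $\{0,1\}^n$. With $\Psi(\lambda):=\lambda-1+e^{-\lambda}$, define

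$$B(\mu,M):=\frac1M\sum_{\mathbf y}\int_0^\infty\Psi\big(M\mu\{\mathbf x:W^n(\mathbf y|\mathbf x)>u\}\big)\,du.$$

Since $(1-\lambda/M)^M\le e^{-\lambda}$, equation (1) gives

$$\bar e_{\rm r}(\mu,M)\le B(\mu,M). \tag{2}$$

The sphere-packing exponents are

$$\mathrm E_{\rm SP}(R,P):=\min_{V:\,\mathrm I(P;V)\le R}\mathrm D(V\|W|P),\qquad \mathrm E_{\rm SP}(R):=\max_P\mathrm E_{\rm SP}(R,P).$$

The critical rate $R_{\rm cr}$ is the largest rate at which the convex function $\mathrm E_{\rm SP}(\cdot)$ has a supporting line of slope $-1$.

For $\rho\ge0$ and $P$ of full support, let $V=V_{\rho,P}$ minimize $\mathrm D(V\|W|P)+\rho\,\mathrm I(P;V)$. Set

$$Q:=PV,\qquad L(x,b):=V(b|x)/Q(b),\qquad R_{\rm cr}(P):=\mathrm I(P;V_{1,P}).$$

For $R_{\rm cr}(P)<R<\mathrm I(P;W)$, let $\rho(R,P)\in(0,1)$ solve $\mathrm I(P;V_{\rho,P})=R$. Lemma 2.1 shows that these objects are well defined. Finally, for $(X,Y)\sim P\times V$ and $S:=(X,\log L(X,Y))$, define the $2\times2$ matrices

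$$\Sigma:=\mathbb E\,\mathrm{Cov}(S|Y),\qquad \Sigma':=\mathrm{Cov}(\mathbb E[S|Y]).$$

### B. Statement of the Main Results

In both theorems, $W$ is admissible, $R$ is fixed, and $M=\lceil e^{nR}\rceil$.

*Theorem 2.1:* Let $R_{\rm cr}<R<\mathrm C$, and suppose that $\mathrm E_{\rm SP}(\cdot)$ has a second-order Taylor expansion at $R$. Then

$$\bar e^*(n,M)\sim\min_\mu\bar e_{\rm r}(\mu,M)\sim\min_\mu B(\mu,M),$$

where $\mu$ ranges over permutation-invariant laws. If $W$ is symmetric, the hypothesis holds at every $R\in(R_{\rm cr},\mathrm C)$, and $\mu$ may be taken uniform on $\{0,1\}^n$.

By convexity, the hypothesis always holds at almost every $R\in(R_{\rm cr},\mathrm C)$.

*Theorem 2.2:* Let $P$ have full support, let $R_{\rm cr}(P)<R<\mathrm I(P;W)$, and put $\rho=\rho(R,P)$. Let $P_n=P+O(1/n)$ be $n$-types, and let $\mu_n$ be uniform on the type class of $P_n$. Then

$$\bar e^*(n,M,P_n)\sim\bar e_{\rm r}(\mu_n,M).$$

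If $W$ is also nonlattice, then

$$\bar e^*(n,M,P_n)\sim K(R,P)\,n^{-(1+\rho)/2}\,e^{-n\mathrm E_{\rm SP}(R,P_n)},$$

where

$$K(R,P):=\frac{\Gamma(1-\rho)}{\rho}\left(\frac{P(0)P(1)}{2\pi}\right)^{\frac{1+\rho}2}\frac{(\det\Sigma)^{-\rho/2}}{\sqrt{\det(\Sigma+(1+\rho)\Sigma')}}. \tag{3}$$

*Remark 2.1:* Let $P$ achieve capacity, and let $\sigma^2(W)$ be the dispersion. As $R\uparrow\mathrm C$, we have $\rho\sim(\mathrm C-R)/\sigma^2(W)$ and $\det(\Sigma+\Sigma')\to P(0)P(1)\sigma^2(W)$. Hence

$$K(R,P)\sim\frac{\sigma(W)}{\sqrt{2\pi}\,(\mathrm C-R)},$$

which is the behavior suggested in [1]. $\diamond$

*Remark 2.2:* Applying Jensen's inequality to (1) on each output type class gives a sphere-packing bound, in which $(\lambda-1)^+$ replaces $\Psi(\lambda)$. Its constant is (3) without the factor $\Gamma(1-\rho)$. That factor exceeds one and diverges at the critical rate. $\diamond$

*Remark 2.3:* The third likelihood ratio is needed in item 3) of Lemma 2.2. We do not know whether random coding is optimal in the above sense for the binary symmetric channel. $\diamond$

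### C. Auxiliary Results

*Lemma 2.1:* Let $W$ be admissible.

1) $V_{\rho,P}$ is unique, positive, and smooth in $(\rho,P)$. There are $\gamma(0),\gamma(1)>0$ such that
$$W(b|x)=\gamma(x)Q(b)L(x,b)^{1+\rho}. \tag{4}$$
2) $\rho(R,P)$ is well defined and smooth. At this value of $\rho$,
$$\mathrm E_{\rm SP}(R,P)=-\sum_xP(x)\log\gamma(x)-\rho R,\qquad \frac{\partial\mathrm E_{\rm SP}(R,P)}{\partial P(1)}=\log\frac{\gamma(0)}{\gamma(1)}.$$
3) Under the hypothesis of Theorem 2.1, there are $c_0>0$ and $P$ such that $R_{\rm cr}(P)<R<\mathrm I(P;W)$, $\gamma(0)=\gamma(1)$, and
$$\mathrm E_{\rm SP}(R,P')\le\mathrm E_{\rm SP}(R,P)-c_0(P'(1)-P(1))^2\quad\text{for all }P'.$$

*Proof:* See Appendix A. ∎

For positive weights $w_1,\dots,w_M$ and $1<m<2$, define

$$Z:=1+\sum_jw_j,\qquad G:=Z^{m-2}\Big(Z^2-\sum_jw_j^2\Big),\qquad H:=Z^m-\sum_jw_j^m. \tag{5}$$

Both $G$ and $H$ are versions of $Z^m$ from which the contribution of a single large weight has been removed.

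Fix $P$ of full support, and put $a_0(z):=(1-z)/P(0)$ and $a_1(z):=z/P(1)$. Given $u_j>0$ and bits $x_j$, let $G(z)$ and $H(z)$ be the values of $G$ and $H$ at $w_j=u_ja_{x_j}(z)$. Define $\bar G:=G(P(1))$ and

$$U:=1+\sum_ju_j,\quad \nu:=\frac{P(1)+\sum_jx_ju_j}U,\quad \sigma:=\sum_j\Big(\frac{u_j}U\Big)^m,\quad v:=|\nu-P(1)|+\sigma.$$

*Lemma 2.2:* Let $1<m_0\le m\le m_1<2$. Let $I\subset(0,1)$ be a compact interval containing $P(1)$ and three distinct points $z_1,z_2,z_3$. The following hold for $A\in\{G,H\}$, with constants depending only on $P,m_0,m_1,I$ and the $z_i$.

1) We have $Z^{m-1}\le G\le2Z^{m-1}(Z-\max_jw_j)$ and $H\asymp G$. Also $0<\partial_jA\lesssim G$ and $\sum_jw_j\partial_jA\le2A$. The functions $\log A$ and $\log\partial_jA$ are Lipschitz in $(\log w_j)_j$ for the maximum norm.
2) For $z\in I$, $\;|A(z)-\bar G|+|A'(z)|\lesssim\bar Gv$.
3) There are linear functionals $\mathcal D_G,\mathcal D_H$, not depending on $(u_j,x_j)_j$, such that
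$$\mathcal D_GG+\mathcal D_HH\ge\bar Gv^2. \tag{6}$$
Each vanishes on constants and is a combination, with bounded coefficients, of the values and first derivatives at $z_1,z_2,z_3$.

*Proof:* See Appendix B. ∎

## III. PROOF OF THE RESULTS

### A. A Converse for Codes of Nearly Constant Composition

Fix an admissible $W$, a distribution $P$ of full support, and $\rho\in(0,1)$. Put $R=\mathrm I(P;V_{\rho,P})$ and $p=1+\rho$.

*Proposition 3.1:* Let $\mathcal C_n$ be codes with $\log M=nR+O(1)$, whose codewords all have types within $O(n^{-1/2})$ of $P$. Suppose that $\Gamma_n:=\prod_k\gamma(x_{jk})$ does not depend on $j$. Let $\mu_n$ be the law of a uniformly chosen codeword after a uniformly chosen permutation of its coordinates. Then

$$B(\mu_n,M)\asymp\kappa_n:=\Gamma_nM^\rho n^{-p/2}\qquad\text{and}\qquad\bar e(\mathcal C_n)\ge(1-o(1))B(\mu_n,M).$$

The proof has four steps. We first rewrite the error probability in terms of covering counts. We then upgrade a moment bound of order slightly above one to a bound of order almost two. This forces the plausible codewords to be independent. Finally, independence bounds the probability that an output is uncovered.

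**Step 1: Covering counts.** Let $\mathbf Y\sim Q^n$. Define the *height* of codeword $j$ by

$$t_j(\mathbf y):=\sum_k\log L(x_{jk},y_k)-\log M+\tfrac12\log n.$$

Let $\mathcal L_s:=\{j:t_j>s\}$ and $N_s:=|\mathcal L_s|$. These are evaluated at $\mathbf Y$ unless stated otherwise. Changing one output letter changes each height by at most a constant $\Delta$. Put $z_b:=P(1)L(1,b)$, so that $L(x,b)=a_x(z_b)$. By (4), $z_b$ takes at least three values.

Call $j$ *typical* if the joint type of $(\mathbf x_j,\mathbf y)$ is within $n^{-1/4}$ of $P\times V$. We have $Q^n(\mathbf y)e^{t_j}=\sqrt n\,V^n(\mathbf y|\mathbf x_j)/M$. Under $V^n(\cdot|\mathbf x_j)$, the height has mean $O(\sqrt n)$ and variance of order $n$. The Berry–Esseen theorem, applied to intervals of large fixed length, gives

$$\Pr\{t_j>s\}\lesssim e^{-s}/M\ \text{ for all }s,\qquad\Pr\{t_j>s\}\gtrsim e^{-s}/M\ \text{ for }|s|\le\sqrt n. \tag{7}$$

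Hoeffding's inequality gives

$$\mathbb E\sum_{j\text{ not typical}}e^{t_j}\to0. \tag{8}$$

Let $\lambda_s(\mathbf y)$ be the average of $N_s$ over the type class of $\mathbf y$. By (1) and (4),

$$\frac{\bar e(\mathcal C_n)}{\kappa_n}=\int pe^{ps}\,\mathbb E(N_s-1)^+ds,\qquad\frac{B(\mu_n,M)}{\kappa_n}=\int pe^{ps}\,\mathbb E\Psi(\lambda_s)\,ds. \tag{9}$$

Given $\mathbf y$, let $\mathbf X$ have independent Bernoulli$(z_{y_k})$ coordinates, and let $t$ be its height. Then $\lambda_s(\mathbf y)$ is a convex combination, over the type classes $\mathcal T$ used by the code, of

$$\frac{\sqrt n}{P^n(\mathcal T)}\,\mathbb E\big[e^{-t};\,t>s,\ \mathbf X\in\mathcal T\big]. \tag{10}$$

Since $P^n(\mathcal T)\asymp n^{-1/2}$, we always have $\lambda_s\lesssim ne^{-s}$.

Suppose that each letter $b$ occurs at least $nQ(b)/2$ times in $\mathbf y$, which fails with exponentially small probability. The numbers of ones of $\mathbf X$ on the different letters are independent binomials. Condition on all but two of them, chosen with different $z_b$. Requiring $\mathbf X\in\mathcal T$ and confining $t$ to a unit interval leaves $O(1)$ possible pairs, each of probability $O(1/n)$. Thus, for such $\mathbf y$,

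$$\lambda_s(\mathbf y)\lesssim e^{-s}. \tag{11}$$

We have $\Psi(\lambda)\le\min\{\lambda,\lambda^2\}$ and $1<p<2$. So the second integral in (9) is bounded, and its tails in $s$ are uniformly small. It is bounded away from zero by (7) and Jensen's inequality. This proves the first assertion.

If the second assertion fails, then $\bar e(\mathcal C_n)\le(1-\eta)B(\mu_n,M)$ along a subsequence, for some $\eta>0$. We work along that subsequence. Then

$$\mathbb E\Big[\sum_je^{pt_j}-\max_je^{pt_j}\Big]=\frac{\bar e(\mathcal C_n)}{\kappa_n}\lesssim1. \tag{12}$$

Since $(N-1)^+=N-1+\mathbf 1\{N=0\}$, a contradiction follows from (9) once we prove that, for every fixed $s$,

$$\Pr\{N_s=0\}\ge\mathbb Ee^{-\lambda_s}-o(1). \tag{13}$$

We will perturb the output. Changing $y_k$ from $b$ to $b'$ multiplies $e^{t_j}$ by

$$1+\beta_{bb'}(x_{jk}-z_b),\qquad\beta_{bb'}:=\frac{z_{b'}-z_b}{z_b(1-z_b)}. \tag{14}$$

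Fix $b,b'$ with $z_b\ne z_{b'}$. A *$T$-swap* picks $T$ positions carrying $b$ and $T$ positions carrying $b'$, uniformly at random, and exchanges the letters. It does nothing if there are too few positions. It preserves both the output type and the law $Q^n$.

For fixed $T$ and typical $j$, the change in $t_j$ is within $o(1)$ in total variation of a sum $\xi_T$ of $T$ independent copies of a nonconstant variable $\xi$. By (14),

$$|\xi|\le2\Delta,\qquad\mathbb Ee^\xi=1. \tag{15}$$

**Step 2: Raising the moment.** Let $\epsilon\in(0,1)$, and take $w_j=e^{(1+\epsilon)t_j}$ in (5). By (7), $\mathbb EZ^{1/2}$ is bounded by a constant depending on $\epsilon$.

Consider the continuous-time process which, at total rate one, picks a uniform coordinate of $\mathbf y$ and resamples it from $Q$. It is reversible with respect to $Q^n$. Let $\mathsf P_T$ be its semigroup, and define

$$h:=\mathsf P_TG,\qquad F(T,m):=\mathbb E\log h(\mathbf Y).$$

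Note that $h\ge1$.

*Lemma 3.1:* Suppose that (12) holds.

1) For each $s$, $\lim_{D\to\infty}\limsup_n\mathbb E[N_s;N_s>D]=0$.
2) There are $m_0\in(1,2)$ and $\epsilon_0>0$ such that $\sup_T\limsup_nF(T,m_0)<\infty$ for each $\epsilon\in(0,\epsilon_0]$.

*Proof:* See Appendix C. ∎

*Lemma 3.2:* Fix $1<m_0<m_1<2$. There is a constant $c$, independent of $\epsilon$ and $T$, such that for $m\in[m_0,m_1]$,

$$\partial_mF\le c\,(F+T\partial_TF+\epsilon T)+o(1). \tag{16}$$

For fixed $\epsilon$, the $o(1)$ term is uniform in $m$ and in bounded $T$.

*Proof:* Implied constants in this proof do not depend on $\epsilon$ or $T$. By Lemma 2.2, changing one letter changes $G$, and hence $h$, by a bounded factor.

Let $(\mathbf Y_0,\mathbf Y)$ be the stationary process at times $0$ and $T$. Let $\tilde{\mathbb E}$ denote expectation after weighting by $G(\mathbf Y)/h(\mathbf Y_0)$. This weight has mean one. It is bounded in $L^2$ for bounded $T$, because $h\ge e^{-T}G$ and the number of resamplings is Poisson.

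Let $k$ be an independent uniform coordinate. A superscript $b$ means that the $k$th letter is set to $b$. Fix a letter $*$ and put

$$h_b:=h(\mathbf Y_0^b),\qquad d_b:=\log(h_b/h_*).$$

Apply Lemma 2.2 with $x_j=x_{jk}$ and $u_j=w_j(\mathbf Y)/L(x_{jk},Y_k)^{1+\epsilon}$, choosing $I$ to contain every $z_b$. The $u_j$ do not depend on $Y_k$, and

$$w_j(\mathbf Y^b)=u_ja_{x_j}(z_b)\,e^{O(\epsilon)}. \tag{17}$$

Set

$$\omega:=\bar G/h_*,\qquad\bar v:=\mathbb E[\omega v^2],\qquad\delta:=\partial_TF.$$

We will show that $\bar v\lesssim\delta+\epsilon+o(1)$.

*(a) Identities from typicality.* By (8), the total weight $\sum w_j$ of the atypical codewords is $o_P(1)$. The type of $\mathbf Y$ is $Q+o_P(1)$. Both facts remain true under the weighted law. Averaging first over $k$ and using item 1) of Lemma 2.2, we obtain, for $A\in\{G,H\}$,

$$\tilde{\mathbb E}\Big[\mathbf 1\{Y_k=b\}\frac AG\Big]=Q(b)c_A+o(1),\qquad\tilde{\mathbb E}\Big[\frac{\mathbf 1\{Y_k=b\}}G\sum_j(x_{jk}-z_b)w_j\partial_jA\Big]=o(1).$$

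Here $c_A:=\tilde{\mathbb E}[A/G]$ does not depend on $b$.

Under the unweighted law, $(Y_{0,k},Y_k)$ is independent of the other coordinates. It equals $(b,b)$ with probability $Q(b)+O(T/n)$, and its entries differ with probability $O(T/n)$. Moreover,

$$z(1-z)A'(z)=\sum_j(x_j-z)w_j\partial_jA.$$

Together with (17) and the Lipschitz bounds in Lemma 2.2, these facts give

$$\mathbb E\frac{A(z_b)}{h_b}=c_A+O(\epsilon)+o(1),\qquad\mathbb E\frac{A'(z_b)}{h_b}=O(\epsilon)+o(1). \tag{18}$$

*(b) Replacing $h_b$ by $h_*$.* Let $\mathbf Y'$ be obtained from $\mathbf Y$ by one resampling. The pair is exchangeable, so

$$\delta=\mathbb E\Big[\frac{h(\mathbf Y')}{h(\mathbf Y)}-1\Big]=\mathbb E\Big[\cosh\log\frac{h(\mathbf Y')}{h(\mathbf Y)}-1\Big]\gtrsim\mathbb Ed_b^2.$$

The density of $\mathbf Y_0^b$ with respect to $Q^n$ is the empirical frequency of $b$ divided by $Q(b)$. This is $1+O(n^{-1/2})$ in $L^2$. Since $\log h$ is bounded in $L^2$ for fixed $\epsilon$ and bounded $T$, we get $\mathbb Ed_b=o(1)$.

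The variable $d_b$ is bounded and is a function of $(k,\mathbf Y_0)$. Given $(k,\mathbf Y_0)$, the mean of $G(\mathbf Y^*)/h_*$ is $1+O(T/n)$. Also $G(\mathbf Y^*)\asymp\bar G$ and $|G(\mathbf Y^*)-\bar G|\lesssim\bar G(v+\epsilon)$. Therefore, using Cauchy–Schwarz,

$$\mathbb E\omega\lesssim1,\qquad\mathbb E[\omega d_b^2]\lesssim\delta,\qquad|\mathbb E[\omega d_b]|\lesssim\sqrt{\delta\bar v}+\epsilon+o(1).$$

Item 2) of Lemma 2.2 gives

$$A(z_b)\Big(\frac1{h_*}-\frac1{h_b}\Big)=\omega d_b+O(\omega d_b^2+\omega v|d_b|),\qquad A'(z_b)\Big(\frac1{h_*}-\frac1{h_b}\Big)=O(\omega v|d_b|).$$

Hence (18) holds with $h_*$ in place of $h_b$, at the cost of an additional error $O(\delta+\sqrt{\delta\bar v})$.

Now divide (6) by $h_*$ and take expectations, using three distinct values of $z_b$. The terms $c_A$ cancel because the functionals vanish on constants. Thus $\bar v\lesssim\delta+\sqrt{\delta\bar v}+\epsilon+o(1)$, and so

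$$\bar v\lesssim\delta+\epsilon+o(1). \tag{19}$$

*(c) Entropy.* Given $\mathbf Y_0$, the coordinates of $\mathbf Y$ are independent. We use the subadditivity of $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$ over independent coordinates [25, Theorem 4.10]:

$$\mathrm{Ent}(G)\le\sum_k\mathbb E\,\mathrm{Ent}_k(G).$$

Coordinate $k$ keeps its initial value with probability at least $1-T/n$. By (17) and Lemma 2.2,

$$\mathrm{Ent}_k(G)\le\frac{\mathrm{Var}_k(G)}{\mathbb E_kG}\lesssim\frac Tn\,\bar G\,(v+\epsilon)^2.$$

Dividing by $h(\mathbf Y_0)$ and averaging gives $\tilde{\mathbb E}\log G-F\lesssim T(\bar v+\epsilon)$. Finally,

$$(m-1)\partial_mF=(m-1)\tilde{\mathbb E}\log Z\le\tilde{\mathbb E}\log G.$$

Combining these bounds with (19) proves (16). ∎

Take $m_0$ from Lemma 3.1 and any $m_1\in(m_0,2)$. By (16), the function $f(u):=F(Te^{cu},m_1-u)$ satisfies

$$f'\ge-cf-c\epsilon Te^{cu}-o(1).$$

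Integrating over $0\le u\le m_1-m_0$ and applying Lemma 3.1, we find that, for all $T$ and all $\epsilon\le\epsilon_0$,

$$\limsup_nF(T,m_1)\le c_1(m_1,\epsilon)+c_2(m_1)\,\epsilon T. \tag{20}$$

**Step 3: Independence.** For a nonempty set $J$ of codeword indices, let $q_J(b)$ be the average of $\prod_{j\in J}(x_{jk}-z_b)$ over the positions with $Y_k=b$.

*Lemma 3.3:* For every $s$ and $b$, $\;\max_{\emptyset\ne J\subseteq\mathcal L_s}|q_J(b)|=o_P(1)$.

*Proof:* By (7), $N_s$ is tight, so it suffices to treat each size $r=|J|$. We use induction on $r$, for all $s$ at once. The case $r=1$ follows from (8).

Throughout, $n\to\infty$ before $T\to\infty$. Changing $2T$ letters changes each $q_J$ by $o(1)$, and only members of $\mathcal L_{s-2\Delta T}$ can then lie in $\mathcal L_s$. Let $S_T$ be the sum of $e^{t_j}$ over $\mathcal L_{s-2\Delta T}$. By (7), heights above $T$ occur with probability $O(e^{-T})$, and the other terms have total mean $O(T)$. Hence

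$$\Pr\{S_T>T^2\}=O(1/T). \tag{21}$$

*Negatively correlated pairs.* Choose $b'$ with $z_{b'}\ne z_b$, and change $T$ uniformly chosen letters $b$ to $b'$. The new output is exchangeable, and its letter counts have undergone a fixed shift. Its law is therefore within $o(1)$ of $Q^n$ in total variation.

Fix $\eta>0$. By (14), the conditional mean number of typical pairs with $q_J(b)\le-\eta$ that lie in $\mathcal L_s$ after the change is at most

$$e^{-2s}S_T^2\big(e^{-\beta_{bb'}^2\eta T}+o(1)\big).$$

By (21), the probability that $\mathcal L_s$ contains such a pair tends to zero.

*Positively correlated pairs.* Suppose that, along a subsequence and with probability at least $\eta$, some $J=\{j,j'\}\subseteq\mathcal L_s$ has $q_J(b)\ge\eta$. By (14), one resampling multiplies $e^{t_j+t_{j'}}$ on average by

$$1+\sum_{a,a'\in\mathcal Y}Q(a)Q(a')\beta_{aa'}^2\,q_J(a)+o(1).$$

By the preceding paragraph, this exceeds $1+2\eta'$ with probability at least $\eta/2$, for some $\eta'>0$.

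We have $G\ge Z^{m_1-2}w_jw_{j'}$, and one resampling multiplies $Z$ by at most $e^{2\Delta}$. The number of resamplings is Poisson$(T)$, and their positions are distinct with probability $1-o(1)$. On the event in question, therefore,

$$\log h\ge T\big((1+2\eta')e^{-2\Delta(2-m_1+\epsilon)}-1\big)-\log Z-4|s|-o(1).$$

Choose $m_1$ so close to $2$ that the coefficient of $T$ is at least $\eta'$ for all small $\epsilon$. Since $\log h\ge0$ everywhere,

$$\limsup_nF(T,m_1)\ge\eta\eta'T/2-c_3(s,\epsilon).$$

This contradicts (20) if we take $\epsilon$ small and then $T$ large.

*Sets of size $r\ge3$.* Fix a bit $x$ and a letter $b'$ with $z_{b'}\neq z_b$. Call $j\in\mathcal L_s$ *bad* if there is a set $J\subseteq\mathcal L_s\setminus\{j\}$ of size $r-1$ such that the average of

$$\prod_{i\in J}\big(1+\beta_{bb'}(x_{ik}-z_b)\big)$$

over the positions with $(x_{jk},Y_k)=(x,b)$ is at most $1-\eta$. By the induction hypothesis, this average is

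$$1+\frac{x-z_b}{z_b(1-z_b)}\,\beta_{bb'}^{r-1}\,q_{J\cup\{j\}}(b)+o_P(1).$$

The two choices of $x$ give opposite signs. It therefore suffices to show that the mean number of bad indices tends to zero.

For each $j$, perform a $T$-swap using only positions with $x_{jk}=x$. This preserves $t_j$ and $Q^n$, so it preserves the probability that $j$ is bad. Restrict to the event that $S_T\le T^2$ and that all singletons and pairs in $\mathcal L_{s-2\Delta T}$ have $q=o(1)$.

Make the changes $b'\to b$ first. By pairwise independence and (14), each $e^{t_i}$ with $i\ne j$ is multiplied on average by $1+o(1)$. Their sum is therefore at most $T^3$, except with probability $O(1/T)$. Now make the changes $b\to b'$. The conditional mean number of sets $J$ that make $j$ bad is at most

$$(e^{-s}T^3)^{r-1}\big(e^{-\eta T}+o(1)\big).$$

Thus each $j\in\mathcal L_s$ is bad after its swap with conditional probability $O(1/T)+o(1)$. The excluded event has probability $O(1/T)+o(1)$. By item 1) of Lemma 3.1, its contribution to the mean count also vanishes. ∎

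**Step 4: The uncovered probability.** Let $\mathbf Y'$ be obtained from $\mathbf Y$ by a $T$-swap. By Lemma 3.3, the bits of the codewords in $\mathcal L_{s-2\Delta T}$ at a random position carrying $b$ are, up to $o_P(1)$ in total variation, independent Bernoulli$(z_b)$ variables. The changes in their heights are therefore asymptotically independent copies of $\xi_T$.

Let $p_j$ be the probability that $\xi_T>s-t_j(\mathbf Y)$, given $\mathbf Y$. Since $1-p_j\ge e^{-p_j}(1-p_j^2)$,

$$\Pr\{N_s(\mathbf Y')=0\,|\,\mathbf Y\}=\prod_j(1-p_j)+o_P(1)\ge e^{-\mathbb E[N_s(\mathbf Y')|\mathbf Y]}-\max_jp_j-o_P(1).$$

We have $p_j\le e^{(t_j-s)/2}(\mathbb Ee^{\xi/2})^T$, and $\mathbb Ee^{\xi/2}<1$ by (15). By (7), the mean of $\max_jp_j$ tends to zero as $T\to\infty$, uniformly in $n$.

Given its type, $\mathbf Y'$ is uniform. Jensen's inequality on each type class now gives (13). This proves Proposition 3.1. ∎

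### B. Proof of Theorem 2.1

Take $P$ from item 3) of Lemma 2.1. Then $\Gamma_n$ is the same for all words, and $\kappa_n\asymp n^{-p/2}e^{-n\mathrm E_{\rm SP}(R)}$. Let $\mathcal C_n$ be optimal. By (2) and Proposition 3.1, applied to a single type near $P$, we have $\bar e(\mathcal C_n)\lesssim\kappa_n$. By (1), $M\bar e$ cannot increase on passing to a subcode.

Fix $\eta\in(0,1)$. We claim that, for some $D$ and all large $n$, at most $\eta M$ codewords have type farther than $D/\sqrt n$ from $P$.

Suppose otherwise. Put $P_i(1):=P(1)+i/\sqrt n$, and let bin $i$ consist of the codewords whose fraction of ones lies in $[P_i(1),P_{i+1}(1))$. Some bin with $|i|\ge D-1$ then has at least $\eta M/(4i^2)$ codewords. Fix a small $\delta_0>0$.

If $|i|\ge\delta_0\sqrt n$, the bin contains a subcode of constant composition $P'$ and size $Me^{-o(n)}$. By the sphere-packing bound [24], its error probability is at least $\exp\{-n\mathrm E_{\rm SP}(R,P')-o(n)\}$. Lemma 2.1 then makes $\bar e(\mathcal C_n)/\kappa_n$ exponentially large, which is a contradiction.

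If $|i|<\delta_0\sqrt n$, use the tilt associated with $(R,P_i)$, and denote its parameters by $\rho_i$ and $\gamma_i$. Both $\rho_i-\rho$ and $\log(\gamma_i(1)/\gamma_i(0))$ are $O(|i|/\sqrt n)$. Every codeword in the bin therefore satisfies

$$\sum_k\log\gamma_i(x_{jk})\ge-n\big[\mathrm E_{\rm SP}(R,P_i)+\rho_iR\big]-O(|i|).$$

The estimate (7) holds uniformly for these tilts. Choose $e^{-s}$ to be a large constant multiple of $i^2/\eta$. The bin then has $\mathbb EN_s\ge2$, so $\mathbb E(N_s-1)^+\ge1$. By (1) and (4),

$$\bar e(\mathcal C_n)\gtrsim\eta^2i^{-4}\,n^{-(1+\rho_i)/2}\,e^{-n\mathrm E_{\rm SP}(R,P_i)-O(|i|)}\gtrsim\kappa_n\,\eta^2i^{-4}\,e^{c_0i^2-O(|i|)}.$$

For large $D$ this is again a contradiction, and the claim follows.

Apply Proposition 3.1 to the subcode of words within $D/\sqrt n$ of $P$, which has size $M'\ge(1-\eta)M$. Since $\Psi(\lambda)/\lambda^2$ is decreasing,

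$$M\bar e(\mathcal C_n)\ge(1-o(1))M'B(\mu_n,M')\ge(1-o(1))(1-\eta)^2MB(\mu_n,M).$$

Letting $\eta\to0$ and using (2) proves the asymptotic equalities.

If $W$ is symmetric, the uniform $P$ is optimal at all rates, so $\mathrm E_{\rm SP}(\cdot)$ is smooth on $(R_{\rm cr},\mathrm C)$ by Lemma 2.1. Moreover, $B(\mu,M)$ is convex in $\mu$ and unchanged when $\mu$ is translated by a binary word. It is therefore minimized by the uniform law. ∎

### C. Proof of Theorem 2.2

Proposition 3.1 and (2) give

$$(1-o(1))B(\mu_n,M)\le\bar e^*(n,M,P_n)\le\bar e_{\rm r}(\mu_n,M)\le B(\mu_n,M).$$

By item 2) of Lemma 2.1, $\kappa_n\sim n^{-p/2}e^{-n\mathrm E_{\rm SP}(R,P_n)}$. It remains to evaluate the second integral in (9) for nonlattice $W$.

Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. We use Stone's local limit theorem [26] in the following form. Let $S_k$ be a sum of $k$ bounded i.i.d. vectors in $\mathbb Z\times\mathbb R$ with covariance $\Sigma_0$, whose support differences generate a dense subgroup. Then, for each bounded interval $J$ and uniformly in $x\in\mathbb Z\times\mathbb R$,

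$$\Pr\{S_k\in x+\{0\}\times J\}=|J|\,\varphi_{k\Sigma_0}(x-\mathbb ES_k)+o(1/k).$$

In (10), group a small fixed fraction of the positions into blocks containing each output letter once. The nonlattice assumption makes the theorem applicable to these blocks. Apply the central limit theorem to the remaining positions and convolve. Since $P^n(\mathcal T)\sim(2\pi nP(0)P(1))^{-1/2}$, we obtain

$$\lambda_s=\sqrt{2\pi P(0)P(1)}\;\varphi_\Sigma(\zeta_n)\,e^{-s}+o_P(1).$$

Here $\sqrt n\,\zeta_n$ is the conditional mean of $(\sum_kX_k-nP(1),\,t)$ given $\mathbf Y$, and $\zeta_n$ converges in law to $\zeta\sim N(0,\Sigma')$.

The bound (11) justifies passing to the limit in (9). Formula (3) follows from

$$\int pe^{ps}\Psi(\Lambda e^{-s})\,ds=\frac{\Gamma(1-\rho)}\rho\Lambda^p,\qquad\mathbb E\varphi_\Sigma(\zeta)^p=\frac{(2\pi)^{-p}(\det\Sigma)^{-\rho/2}}{\sqrt{\det(\Sigma+p\Sigma')}}.\qquad∎$$

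## APPENDIX A
## PROOF OF LEMMA 2.1

The function $\mathrm D(V\|W|P)$ has a positive definite Hessian in $V$ and infinite slope at the boundary, and $\mathrm I(P;V)$ is convex in $V$. So the minimizer is unique and positive, and it is smooth by the implicit function theorem. The stationarity condition is (4), and

$$-\log\gamma(x)=\mathrm D(V_x\|W_x)+\rho\,\mathrm D(V_x\|Q).$$

Let $\mathcal H$ be the Hessian of the objective. Differentiating the stationarity condition gives $\partial_\rho\mathrm I=-\nabla\mathrm I^{\top}\mathcal H^{-1}\nabla\mathrm I$. This is negative because $L(x,\cdot)$ is not constant.

Write $\mathcal E(\rho,P)$ for the minimum value. By duality,

$$\mathrm E_{\rm SP}(R,P)=\max_{\rho\ge0}\{\mathcal E(\rho,P)-\rho R\}.$$

Item 2) now follows from the envelope theorem.

For item 3), note that $\mathcal E$ is bounded, so the maximizing $\rho$ lies in a bounded set. For $\rho>0$, we have $\partial_P^2\mathcal E\le\rho\,\partial_P^2\mathrm I(P;V)<0$, where $V$ is held at the minimizer. Also $\mathcal E$ vanishes at point masses. Thus $\mathcal E(\rho,\cdot)$ has a unique interior maximizer $P_\rho$, which is smooth in $\rho$.

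Let $-\rho\in(-1,0)$ be the slope of $\mathrm E_{\rm SP}(\cdot)$ at $R$. For all $\rho'$ and $R'$,

$$\max_{P'}\mathcal E(\rho',P')-\rho'R\le\mathrm E_{\rm SP}(R')+\rho'(R'-R).$$

Take $R'-R$ to be a small multiple of $\rho-\rho'$. By the second-order expansion, the right side is then at most $\mathrm E_{\rm SP}(R)-c(\rho'-\rho)^2$ on the bounded set. For $\rho'$ near $\rho$, strong concavity in $P'$ further gives

$$\mathcal E(\rho',P')-\rho'R\le\mathrm E_{\rm SP}(R)-c(\rho'-\rho)^2-c'(P'(1)-P_{\rho'}(1))^2.$$

Hence the maximum over $(\rho',P')$ is attained only at $(\rho,P_\rho)$, and the quadratic bound holds with $P=P_\rho$. Stationarity in $\rho'$ and $P'$ gives $\mathrm I(P;V)=R$ and $\gamma(0)=\gamma(1)$. ∎

## APPENDIX B
## PROOF OF LEMMA 2.2

*Item 1).* For every $i$,

$$Z\le Z^2-\sum_jw_j^2\le2Z(Z-w_i),$$

which gives the bounds on $G$. The inequality $(m-1)(1-x)\le1-x^{m-1}\le1-x$ on $[0,1]$ gives $(m-1)G\le H\le G$. Next,

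$$\partial_jG=2Z^{m-2}(Z-w_j)-(2-m)\frac GZ,\qquad\partial_jH=m(m-1)(Z-w_j)\int_0^1\big(w_j+r(Z-w_j)\big)^{m-2}dr.$$

In the first formula, the subtracted term is at most $2-m$ times the other. Positivity, the bound $\partial_jA\le2Z^{m-1}$, and the Lipschitz property of $\log\partial_jA$ follow. Regard the constant $1$ in $Z$ as a further variable. Then $A$ is homogeneous of degree $m$ and increasing in that variable, so Euler's identity gives $\sum_jw_j\partial_jA\le mA$. This also shows that $\log A$ is Lipschitz.

*Item 2).* Put $\ell_\nu:=(1-\nu)a_0+\nu a_1$ and $\sigma_x:=\sum_{j:x_j=x}(u_j/U)^2$. Then $\ell_{P(1)}\equiv1$, $\sigma_x\le\sigma$, and

$$\frac G{U^m}=\ell_\nu^m-\ell_\nu^{m-2}(\sigma_0a_0^2+\sigma_1a_1^2),\qquad\frac H{U^m}=\ell_\nu^m-\sum_j\Big(\frac{u_j}U\Big)^ma_{x_j}^m. \tag{22}$$

Both expressions are $1+O(v)$ in $C^1(I)$, which proves the claim for small $v$. Otherwise it follows from item 1), which gives $|A|+|A'|\lesssim\bar G$ on $I$.

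*Item 3).* We first count zeros. Let $l_1,l_2,l_3$ be pairwise nonproportional linear forms in two variables, with positive coefficients. Let $f_i$ be homogeneous polynomials of degrees $d_i$, not all zero, where $d_i=-1$ means that the term is absent. For noninteger $m$, we claim that

$$\sum_if_i\,l_i^{\,m-d_i}$$

has at most $\sum_i(d_i+1)-1$ zeros on $\{(1-\nu,\nu):0\le\nu\le1\}$, counted with multiplicity.

This is clear if only one $f_i$ is nonzero. Otherwise, say $f_1\ne0$. Use homogeneity to work on the line $l_1=1$, and differentiate along it. The derivative has the same form, with $m$ and $d_1$ lowered by one. The other nonzero terms remain nonzero, since a noninteger power of $l_i$ is not a polynomial on that line. Rolle's theorem and induction prove the claim.

Now let $\mathcal D_0$ be a nonzero combination of the values at $z_1,z_2,z_3$ and the derivatives at $z_1,z_2$. The function $\phi(\nu):=\mathcal D_0[\ell_\nu^m]$ has the above form with degrees $(1,1,0)$, so it has at most four zeros. Choose the five coefficients so that

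$$\phi(0)=\phi(1)=\phi(P(1))=\phi'(P(1))=0.$$

Then $\phi$ has no further zeros, and these multiplicities are exact. The choice is unique up to scale, since otherwise a fifth zero could be imposed. It therefore depends continuously on $m$. After normalizing and fixing the sign, (22) gives, uniformly in $m$,

$$\mathcal D_0H=U^m\phi(\nu)\gtrsim U^m\nu(1-\nu)(\nu-P(1))^2. \tag{23}$$

Also $\mathcal D_0[1]=\phi(P(1))=0$.

Let $\mathcal D_4$ be the fourth divided difference at the nodes $z_1,z_1,z_2,z_2,z_3$. Since $\ell_\nu'=O(|\nu-P(1)|)$, equation (22) gives

$$|\mathcal D_4G|\lesssim U^m(\nu-P(1))^2.$$

If $\nu\le P(1)/2$, then $\sigma_1\le\nu^2$ and $G/U^m=(1-\sigma_0)a_0^m+O(\nu)$ in $C^4(I)$. The fourth derivative of $a_0^m$ is bounded below by a positive constant, and $\bar G\le U^m(1-\sigma_0)$. Hence

$$\mathcal D_4G\ge c\,\bar G-c'U^m\nu.$$

The case $1-\nu\le P(0)/2$ is symmetric. Combining these bounds with (23), we find that, for a large constant $c_1$ and all $\nu$,

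$$\mathcal D_4G+c_1\mathcal D_0H\gtrsim\bar G\,(\nu-P(1))^2. \tag{24}$$

Finally, let $\mathcal D_2$ be the second divided difference at $z_1,z_2,z_3$. We claim that

$$-\mathcal D_2H\ge c\,\bar G\sigma-c'\,\bar G\,(\nu-P(1))^2. \tag{25}$$

Outside the two extreme ranges of $\nu$ just considered, $U^m\ge\bar G\ge2\nu(1-\nu)U^m\gtrsim U^m$. There (25) follows from (22) and the strong convexity of $a_x^m$. In the extreme ranges it follows from $|\mathcal D_2H|\lesssim\bar G$ and $\sigma\le1$. Adding a large multiple of (24) to (25), and rescaling, proves (6). ∎

## APPENDIX C
## PROOF OF LEMMA 3.1

By (15), $\alpha:=\log\mathbb Ee^{p\xi}>0$. Let $\tilde N_s$ be the number of typical members of $\mathcal L_s$. After a $T$-swap, the variable inside the expectation in (12) has conditional mean at least

$$e^{ps}\big(\tilde N_se^{\alpha T}(1-o(1))-e^{4\Delta T}\big).$$

Here we lower each of these $\tilde N_s$ initial heights to $s$, and note that removing the maximum removes at most one term. The swap preserves $Q^n$, so

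$$\limsup_n\mathbb E\big[\tilde N_s;\tilde N_s\ge2e^{4\Delta T}\big]\lesssim e^{-ps-\alpha T}, \tag{26}$$

with a constant independent of $s$ and $T$. Together with (8), this proves item 1).

Fix $0<\tau<\min\{\rho,\alpha/(4\Delta)\}$. Put $r=1+\tau$ and $m_0=1+\tau/4$, and choose $\epsilon_0$ with $(1+\epsilon_0)r<p$. Let $Z':=Z-\max_jw_j$. Consider any subsequential limit in law of $((N_s)_{s\in\mathbb Z},Z,Z',G)$, denoted by the same symbols. The bounds below do not depend on the subsequence.

By (12), $\mathbb E(N_s-1)^+\lesssim e^{-ps}$. Summing (26) over $T$ therefore gives, in the limit,

$$\mathbb E\big[((N_s-1)^+)^r\big]\lesssim e^{-ps}. \tag{27}$$

We need a better bound for $s<0$. After a $T$-swap, the conditional mean of $N_0$ is at least $\tilde N_s(\Pr\{\xi_T\ge|s|\}-o(1))$. Apply conditional Jensen on the event $N_{-2\Delta T}\le D$, on which the new $N_0$ is at most $D$. Letting $n$ and then $D$ tend to infinity gives

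$$\|N_s\|_r\,\Pr\{\xi_T\ge|s|\}\le\|N_0\|_r.$$

By (15), weighting by $e^{\xi_T}$ gives a random walk with positive drift. The law of large numbers for that walk yields $\sup_T\Pr\{\xi_T\ge|s|\}\ge e^{-|s|-o(|s|)}$. Thus $\|N_s\|_r\le e^{|s|+o(|s|)}$ as $s\to-\infty$.

Now

$$Z'\le1+\sum_{s\in\mathbb Z}e^{(1+\epsilon)(s+1)}(N_s-1)^+.$$

This inequality passes to the limit, because (7) makes the tails of the series uniformly small in probability. The preceding bounds give $\|Z'\|_r<\infty$ in the limit. Since $G\le2Z^{m_0-1}Z'$ and $\mathbb EZ^{1/2}<\infty$, Hölder's inequality bounds the limiting mean of $G$. Consequently,

$$\sup_D\limsup_n\mathbb E\min\{G,D\}<\infty.$$

For fixed $T$, we have $\mathsf P_T(G^2)\le c_TG^2$, so $h\le\mathsf P_T\min\{G,D\}+c_TG^2/D$. For $D\ge1$, Jensen's inequality gives

$$F(T,m_0)\le\log\mathbb E\min\{G,D\}+\mathbb E\log(1+c_TG^2/D).$$

The last term tends to zero as $D\to\infty$, uniformly in $n$, because $G\le Z^2$ and $\mathbb EZ^{1/2}$ is bounded. This proves item 2). ∎
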